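# Optimistic Non-stochastic Control of Unknown Systems with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimistic controller uses forecasts of unknown quality, and its regret shrinks with their error. In Non-stochastic Control (NSC), such guarantees have required a known system, fully revealed costs, and linearized costs. This paper removes all three requirements. Let $E$ be the total squared error of the cost and disturbance forecasts, and $W$ their lookahead. For an unknown system, convex Lipschitz costs and bandit feedback, we prove that the minimax policy regret is $(TE)^{1/3}+\sqrt{T/W}$, up to logarithms and polynomial factors in the problem parameters. A single controller that does not know $E$ has regret $\tilde O(\sqrt T+(TE)^{1/3})$ on every instance, and $\tilde O(\sqrt{T/W})$ when the forecasts are exact. The main tool is an optimistic method for bandit convex optimization, which has regret $\tilde O(\sqrt{1+E})$ from one function value per round. The controllers are obtained by minimax duality, and no efficient implementation is claimed.

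## I. Introduction

In the NSC problem of [1], a controller observes a state $x_t\in\mathbb R^{d_x}$, picks an action $u_t\in\mathbb R^{d_u}$, and pays a convex cost $c_t(x_t,u_t)$. The state follows
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0. \tag{1}$$
An adversary chooses the costs and the bounded disturbances $w_t$. Performance is measured by the *policy regret*
$$\mathcal R_T=\sum_{t=1}^T c_t(x_t,u_t)-\min_{M\in\mathcal M}\sum_{t=1}^T c_t\big(x_t(M),u_t(M)\big), \tag{2}$$
where $(x_t(M),u_t(M))$ is the trajectory that a fixed policy $M$ would have produced.

Mhaisen and Iosifidis [2] added an untrusted prediction oracle to this model. For a known system and fully revealed linear costs, their regret moves from $O(1)$ to $O(\sqrt T)$ as the forecasts deteriorate. Here the controller does not know $(A,B)$, and of each cost function it sees only the number $c_t(x_t,u_t)$. The oracle forecasts costs and disturbances, and it need not know the system either.

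### A. Motivation

Forecasts should matter most when information is scarce. A controller without a model, or with bandit feedback, has to pay for exploration, and good forecasts ought to reduce that payment. Two obstacles stand in the way.

**First**, optimistic methods are tuned by the observed forecast error, which is now hidden. The disturbances cannot be recovered without a model. A cost forecast may be right at the visited point and wrong at the best policy.

**Second**, subtracting the forecast from the cost destroys convexity. An existing convex bandit algorithm therefore cannot simply be run on the difference.

The question of this paper is: *how much are untrusted forecasts worth to a controller that must also learn the system and the costs?*

### B. Contributions

- We determine the minimax regret, $\tilde\Theta\big((TE)^{1/3}+\sqrt{T/W}\big)$, for every error level and lookahead (Theorems 1 and 3). In particular, a $\sqrt E$ bound like that of [2] is impossible if *either* the system is unknown *or* the feedback is bandit.
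- We give one controller that needs no knowledge of $E$. With logarithmic lookahead, as in [2], it is optimal for every $E$. With full lookahead, its regret is polylogarithmic for exact forecasts and $\tilde O(T^{2/3})$ for arbitrary ones.
- For problems without a state, we prove an optimistic bound for general bandit convex optimization. It depends only on the errors of the best of many forecasters, at the points actually played (Theorem 2).

Sec. II reviews related work and Sec. III fixes the model. Sec. IV gives the controller and its analysis. Sec. V gives the matching hard examples.

## II. Related Work

For known systems and revealed costs, $\tilde O(\sqrt T)$ regret is due to [1]. For unknown systems, [3] obtained $\tilde O(T^{2/3})$, and strong convexity improves this to $\tilde O(\sqrt T)$ [4]. With bandit feedback, [5] obtained $\tilde O(T^{3/4})$ for smooth convex costs. The $\tilde O(\sqrt T)$ bounds of [6], [7] need both smoothness and strong convexity. None of these results uses forecasts.

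The closest work is [2]. Predictions in constrained online optimization with memory are studied in [8], with full information. Model predictive control has dynamic regret bounds in terms of the forecast error [9], but these are not sublinear when the errors persist.

Optimistic bandit bounds are known for finitely many arms and for linear losses [10]–[12], and [13] treats contextual bandits. Gradient predictions for convex bandits are studied in [14]. We know of no earlier bound that falls with the forecast error, as ours does, for general convex losses and one-point feedback.

Several ingredients come from elsewhere. Bounding convex bandit regret through a prior and minimax duality is due to [15], [16]. Lemma 1 is a form of the kernel and quadratic surrogates of [17]–[19]. The normalization in Lemma 2 is Lewis's position [20]. Batching against memory is from [21], and identification by random signs follows [3]. The first two hard examples use the multi-scale random walk of [22]. The main new step is Lemma 3, which turns the whole regret into a correlation between forecast residuals and a martingale.

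## III. Preliminaries

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ is the spectral norm. We write $\Theta=[A|B]$. The parameters $\kappa,\kappa_B,\kappa_M,w,U,l\ge1$ and $\delta,\sigma\in(0,1]$ below are known, and so is $T\geq 2$. The notation $O(\cdot)$ hides polynomials in $d_x,d_u,p,\kappa,\kappa_B,\kappa_M,w,U,l,1/\delta,1/\sigma$. The notation $\tilde O(\cdot)$ also hides powers of $\log T$.

**System.** We make the usual assumption for unknown systems [3].

**Assumption 1.** $\Theta$ lies in the compact set $\mathcal S$ of pairs with $\|A^i\|_{\rm op}\le\kappa(1-\delta)^i$ for all $i\ge0$ and $\|B\|_{\rm op}\le\kappa_B$. The smallest singular value of $[B|AB|\cdots|A^{d_x-1}B]$ is at least $\sigma$. Also $\|w_t\|\le w$, and $w_t=0$ for $t\le0$.

**DAC policy class.** A Disturbance Action Controller (DAC) with parameter $M=[M^{[1]}|\cdots|M^{[p]}]$ plays $u_t(M)=\sum_{j=1}^pM^{[j]}w_{t-j}$. The benchmark set is $\mathcal M=\{\|M\|\le\kappa_M\}\subset\mathbb R^N$, where $N=pd_ud_x$.

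Actions are limited to $\|u_t\|\le U$, with $U\ge\kappa_Mw\sqrt p$, so every DAC is admissible. All trajectories of all systems in $\mathcal S$ then stay in
$$\mathcal Z=\{(x,u):\|x\|\le\kappa(\kappa_BU+w)/\delta,\ \|u\|\le U\}.$$

**Cost functions.** After acting, the controller observes only $c_t(x_t,u_t)$ and $x_{t+1}$.

**Assumption 2.** Each $c_t$ is convex and $l$-Lipschitz, and $|c_t(0,0)|\le l$.

**Predictions.** Before choosing $u_t$, the controller has forecasts $(\tilde c_s,\tilde w_s)$ for all $s<t+W$, where $1\le W\le T$. They obey the same bounds as $(c_s,w_s)$, but $\tilde c_s$ need not be convex. Their error is
$$\Delta_t=\sup_{\mathcal Z}|c_t-\tilde c_t|+\|w_t-\tilde w_t\|,\qquad E=\sum_{t=1}^T\Delta_t^2 .$$
An *instance* consists of the system, costs, disturbances and forecasts. It is arbitrary but fixed before play, so the adversary is oblivious.

## IV. Optimistic Control without a Model

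We begin with some definitions. The *counterfactual cost* is
$$f_t(M)=c_t\big(x_t(M),u_t(M)\big).$$
The trajectory is affine in $M$, so $f_t$ is convex and $O(1)$-Lipschitz on $\mathbb R^N$. Let $M^\star$ attain the minimum in (2). Given a model $\hat\Theta_t\in\mathcal S$, define $\tilde f_t(M)$ in the same way, using $\hat\Theta_t$, $\tilde w$ and $\tilde c_t$ in place of $\Theta$, $w$ and $c_t$.

**Rounding.** Put $\rho=T^{-2}$. The controller rounds states, cost values, forecasts and actions to fixed finite $\rho$-nets of their admissible sets. For cost forecasts the net is in the supremum norm on $\mathcal Z$. The action net contains $\{\pm U/\sqrt{d_u}\}^{d_u}$. There are finitely many deterministic controllers of this kind.

From now on $\tilde c_t,\tilde w_t$ denote the rounded forecasts.  Their errors satisfy $\Delta_t'\le\Delta_t+2\rho$, and hence $E':=\sum_t\Delta_t'^2\le2E+8T^{-3}$.

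**A prior.** We first let the instance be drawn from a known, finitely supported prior. Sec. IV-F removes this assumption. Let $V$ be uniform on the signed coordinate vectors of $\mathbb R^N$, independent of everything else and never observed. Put
$$Y=(1-1/T)M^\star+V/T,\qquad \mu_t=\mathbb E[Y\mid\mathcal F_t],$$
for the filtration $\mathcal F_t$ defined next.

**Runs.** A *run* with budget $n$ may start at any slot. It divides the remaining time into intervals $I_0,I_1,\dots$, with $|I_j|=2^jnG(d_x+1)$ and $G=\lceil5\log_2T\rceil$. Each interval is cut into as few *batches* as possible of length at most $b=\lceil T/n\rceil$. There are $\tilde O(n)$ batches. Let $t^+$ be the first slot after the batch containing $t$.

Forecasts are read only in slots $1,W+1,2W+1,\dots$, each time for the next $W$ slots. The $\sigma$-field $\mathcal F_t$ is generated by the forecasts read so far and by everything drawn or observed before the batch of $t$ began, including its initial state. Thus feedback is used with a delay, while forecasts are used at once.

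Fix $R=O(\sqrt{N+\log T})$, $R\geq1$, such that a standard Gaussian $Z\in\mathbb R^N$ satisfies
$$\mathbb E\big[(1+\|Z\|)^3\,\mathbf 1\{\|Z\|>R-1\}\big]\le T^{-2}. \tag{3}$$

> **Algorithm 1: a run with budget $n$.** Set $\theta=n/b$ and the meter $\Gamma=0$. In each slot $t$:
>
> 1. If an interval begins, update the model $\hat\Theta_t$ and its radius $\beta_t$ (Sec. IV-D).
> 2. If a batch begins, draw a standard Gaussian vector, and replace it by $0$ if its norm exceeds $R$. Call it $Z_t$ throughout the batch.
> 3. Set $M_t=\mu_t+S_tZ_t$, with the matrix $S_t$ of Sec. IV-B.
> 4. In a probing slot (Sec. IV-D), play the probe. Otherwise play $\sum_jM_t^{[j]}\hat w_{t-j}$. Here $\hat w_s$ is $x_{s+1}-\hat\Theta_t(x_s,u_s)$ projected onto the ball of radius $w$, and $\hat w_s=0$ for $s\le0$.
> 5. Let $r_t$ be the observed cost minus $\tilde f_t(M_t)$. Add $\beta_t+\min\{|r_t|,r_t^2/\theta\}$ to $\Gamma$.

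When a bound on $E$ is known, one run suffices. Otherwise the controller follows the forecasts until it detects an error (Sec. IV-E). It then executes runs with doubling budgets, changing run when the meter becomes large.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

*(a) For each $\bar E\ge0$ there is a randomized controller such that, on every instance with $E\le\bar E$,*
$$\mathbb E\mathcal R_T=\tilde O\big(\sqrt{T/W}+(T\bar E)^{1/3}\big).$$

*(b) There is one randomized controller such that, on every instance,*
$$\mathbb E\mathcal R_T=\tilde O\big(\sqrt T+(TE)^{1/3}\big),$$
*and $\mathbb E\mathcal R_T=\tilde O(\sqrt{T/W})$ on every instance with $E=0$.*

**Discussion.**

*Dependence on accuracy.* For a root-mean-square error $\varepsilon=\sqrt{E/T}$, the error term equals $(\varepsilon T)^{2/3}$. Once $\varepsilon\le T^{-1/4}$, the controller attains the $\tilde O(\sqrt T)$ rate of [1], although it is given neither the system nor the cost functions.

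*Optimality.* By Theorem 3, part (a) is tight for all $W$ and all $\bar E\le T$. Part (b) is tight whenever $W$ is polylogarithmic, or $E=0$, or $E\ge\sqrt T$. For long lookahead and $0<E<\sqrt T$, we reach the optimal rate only when a bound on $E$ is known.

*The role of the state.* Without a state, changing policy is free, and the same method gives the full optimistic rate.

**Theorem 2.** *Let $\mathcal K\subset\mathbb R^N$ be a convex body. Let $f_t:\mathcal K\to[0,1]$ be convex, with Lipschitz constant at most $l/\operatorname{diam}\mathcal K$. Before playing $M_t\in\mathcal K$, the learner receives $m$ arbitrary forecasts $\tilde f_t^i:\mathcal K\to[0,1]$. It then observes only $f_t(M_t)$. There is an algorithm such that, against every oblivious adversary,*
$$\mathbb E\sum_tf_t(M_t)-\min_{\mathcal K}\sum_tf_t\le\operatorname{poly}(N,l,\log T)\;\mathbb E\sqrt{1+\log m+\min_i\sum_t\big(f_t(M_t)-\tilde f^i_t(M_t)\big)^2}.$$

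Taking the zero forecast gives the small-loss bound $\tilde O(1+\sqrt{\min_{\mathcal K}\sum_tf_t})$ as a special case.

The proofs have two parts. Secs. IV-A to IV-C treat bandit learning on any convex body $\mathcal K\ni M^\star$ that contains the unit ball and lies in a ball of radius $D=O(1)$. For control, $\mathcal K=\mathcal M$. Secs. IV-D and IV-E add the dynamics.

### A. One sample gives a quadratic lower bound

**Lemma 1.** *Let $F:\mathbb R^N\to\mathbb R$ be convex and $l_F$-Lipschitz, and let $Z$ be standard Gaussian. Suppose $\lambda>0$, $\lambda(R+\|v\|)\le1/(4R)$, and $Q\succeq2I$. Then*
$$\mathbb EF(Z)-F(v)\le\mathbb E[F(Z)P(Z)]+l_F\|v\|T^{-2},$$
*where $P(z)=-\langle v,z\rangle+\langle Q-\frac\lambda4vv^\top,\,zz^\top-I\rangle$.*

*Proof.* By mollification, assume $F$ is smooth with bounded Hessian. Gaussian integration by parts gives
$$g:=\mathbb E\nabla F(Z)=\mathbb E[F(Z)Z],\qquad H:=\mathbb E\nabla^2F(Z)=\mathbb E[F(Z)(ZZ^\top-I)]\succeq0,$$
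and $\mathbb E\langle\nabla F(Z),Z\rangle=\operatorname{tr}H$.

Apply Taylor's formula to the convex function $s\mapsto F((1-s)Z+sv)$, and discard the remainder over $s\in[\lambda,1]$. With $\pi_s$ the density of $(1-s)Z+sv$, this gives
$$F(v)\ge\mathbb EF(Z)+\langle g,v\rangle-\operatorname{tr}H+\int_0^\lambda\!\frac{ds}{1-s}\int(v-z)^\top\nabla^2F(z)(v-z)\,\pi_s(z)\,dz .$$

Let $\|z\|\le R$ and $s\le\lambda$. Then $\|z-sv\|/(1-s)\le\|z\|+1/(2R)$, so $\pi_s(z)/\pi_0(z)\ge e^{-5/8}\ge\frac12$. Also
$$(v-z)^\top\nabla^2F\,(v-z)\ge\tfrac12v^\top\nabla^2F\,v-R^2\operatorname{tr}\nabla^2F .$$
The double integral is therefore at least
$$\tfrac\lambda4v^\top Hv-\tfrac\lambda2R^2\operatorname{tr}H-\tfrac\lambda4\|v\|^2\,\mathbb E\big[\mathbf 1\{\|Z\|>R\}\operatorname{tr}\nabla^2F(Z)\big].$$

Let $\chi:\mathbb R^N\to[0,1]$ be $1$-Lipschitz, equal to $0$ for $\|z\|\le R-1$ and to $1$ for $\|z\|\ge R$. By (3), the last expectation is at most
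$$\mathbb E[\chi\operatorname{tr}\nabla^2F]=\mathbb E\langle\nabla F,\chi Z-\nabla\chi\rangle\le l_FT^{-2}.$$
To finish, use $\lambda R^2\le1$, $\lambda\|v\|\le1$ and $2\operatorname{tr}H\le\langle H,Q\rangle$. ∎

### B. The posterior changes shape rarely

We now choose $S_t$ so that the polynomial $P$ has posterior mean zero. Define
$$\Psi_t=\min_L\Big\{\mathbb E\big[\|L(1,Y)\|\mid\mathcal F_t\big]-\log|\det L|\Big\},$$
where $L$ ranges over invertible $(N+1)\times(N+1)$ matrices.

For a unit vector $(a_0,a)$, the symmetry of $V$ gives
$$\mathbb E\big[|a_0+\langle a,Y\rangle|\mid\mathcal F_t\big]\ge\max\{\|a\|/(NT),\,|a_0|-D\|a\|\}.$$
It follows that
$$\|L\|_{\rm op}\le O(T)\,\mathbb E\big[\|L(1,Y)\|\mid\mathcal F_t\big]. \tag{4}$$
So the minimum is attained. By polar decomposition and strict convexity, there is a unique positive definite minimizer.

A run is divided into *phases*. At the first slot $t_0$ of a phase, take this minimizer $L$ and define
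$$\phi=L(1,Y),\qquad X=\phi\phi^\top/\|\phi\|,\qquad\xi=(\phi,X).$$
Write $\phi_t,X_t,\xi_t$ for their conditional expectations given $\mathcal F_t$. The first-order condition for $L$ says $X_{t_0}=I$.

A new phase begins in the first slot in which $\frac12I\preceq X_t\preceq\frac32I$ fails. During the phase,
$$S_t=\alpha(L_1^\top L_1)^{-1/2},\qquad\alpha=1/(320NR),$$
where $L_1$ consists of the last $N$ columns of $L$.

All statements about a run are conditional on the information at its start. Its filtration is frozen once the feedback from its last batch is included.

**Lemma 2.** *In every slot of a phase:*

1. *$1\le\|\phi\|\le O(T)$.*
2. *$S_t^{-1}(Y-\mu_t)=J_t\phi$ for an $\mathcal F_t$-measurable matrix $J_t$ with $J_t\phi_t=0$ and $I\preceq\alpha^2J_tJ_t^\top\preceq16N^2I$.*
3. *$\mu_t+S_tz\in\mathcal K$ whenever $\|z\|\le R$.*

*The expected number of phases is $\tilde O(1)$. With probability at least $1-T^{-3}$, both the number of phases and $\sum_t\|\mu_{t+1}-\mu_t\|^2$ are $\tilde O(1)$.*

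*Proof.* We have $\mathbb E[\|\phi\|\mid\mathcal F_{t_0}]=\operatorname{tr}X_{t_0}=N+1$, so (4) gives $\|L\|_{\rm op}=O(T)$. Let $\ell$ be the first row of $L^{-1}$. Then $\langle\ell,\phi\rangle=1$, and
$$\|\ell\|^2=\ell^\top X_{t_0}\ell=\mathbb E\big[1/\|\phi\|\mid\mathcal F_{t_0}\big]\le\|\ell\|.$$
Thus $\|\ell\|\le1$, which proves claim 1.

Take $J_t=S_t^{-1}[-\mu_t|I]L^{-1}$. For every $y$ we have $\alpha\|J_ty\|=\|y-\langle\ell,y\rangle\phi_t\|$. Since $\|\phi_t\|\le\operatorname{tr}X_t\le\frac32(N+1)$, this is at most $4N\|y\|$. Moreover, $L_1S_t$ is a right inverse of $J_t$ with spectral norm $\alpha$. This proves claim 2.

For a unit vector $a$, put $y=J_t^\top a$. The variable $\langle y,\phi\rangle$ has conditional mean zero, and
$$\mathbb E\big[|\langle y,\phi\rangle|\mid\mathcal F_t\big]\ge y^\top X_ty/\|y\|\ge1/(2\alpha).$$
Its largest value is therefore at least $1/(4\alpha)\ge R$. So the support function of $S_t^{-1}(\mathcal K-\mu_t)$ is at least $R$ in every direction, which proves claim 3.

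To count phases, let $t_1$ be the start of the next phase, or $T$ if there is none. Let $\lambda_i>0$ be the eigenvalues of $X_{t_1}$. Test $\Psi_{t_1}$ with the matrix $X_{t_1}^{-1/2}L$, and use
$$2\|X_{t_1}^{-1/2}\phi\|\le\|X_{t_1}^{-1/2}\phi\|^2/\|\phi\|+\|\phi\|.$$
This gives
$$\Psi_{t_1}-\Psi_{t_0}\le\sum_i(\lambda_i-1)-\tfrac12\sum_i(\lambda_i-1-\log\lambda_i).$$
The first sum has conditional mean zero, by optional stopping. The subtracted term is nonnegative, and it exceeds $1/25$ if a new phase begins.

Also $-\tilde O(1)\le\Psi_t\le O(1)$, by (4) and the choice $L=I$. Telescoping shows that the expected number of remaining phases is $\tilde O(1)$ at every slot. Similarly, the expected remaining sum of squared increments of the martingale $\mu_t$ is $O(1)$ at every slot.

The probability bounds follow from a standard fact. Suppose nonnegative adapted terms are at most $K_0$, and their expected remaining sum is always at most $K_0$. Then their total exceeds $(3j+1)K_0$ with probability at most $2^{-j}$. To see this, apply Markov's inequality each time the sum has grown by more than $2K_0$. ∎

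### C. Only the residual has to be learned

The next lemma uses the following properties of a run. The batch's Gaussian draw is independent of $\mathcal F_t$, the instance and $V$, jointly. It is $\mathcal F_{t^+}$-measurable. The event that slot $t$ belongs to the run lies in $\mathcal F_t$. Finally, $\tilde f_t$ is $\mathcal F_t$-measurable and bounded by $O(1)$.

**Lemma 3.** *Let $e_t=f_t(M_t)-\tilde f_t(M_t)$. Let $\bar r_t$ be $\mathcal F_{t^+}$-measurable, with $|\bar r_t|\le\theta$ and $|\bar r_t|=O(1)$. Suppose that, with probability at least $1-T^{-2}$,*
$$\sum_t\big(|e_t-\bar r_t|+\bar r_t^2/\theta\big)\le\Lambda. \tag{5}$$
*Then $\mathbb E\sum_t\big(f_t(M_t)-f_t(M^\star)\big)=\tilde O(1+\Lambda+\theta b)$. All sums are over the run.*

*Proof.* Replacing $M^\star$ by $Y$ costs $O(1)$. Condition on $\mathcal F_t$, the instance and $V$. Apply Lemma 1 with
$$F(z)=f_t(\mu_t+S_tz),\quad v=J_t\phi,\quad\lambda=16\alpha^2/\|\phi\|,\quad Q=4\alpha^2J_tX_tJ_t^\top .$$
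By Lemma 2, $F$ is $O(1)$-Lipschitz, $Q\succeq2I$, and $\lambda(R+\|v\|)\le80N\alpha=1/(4R)$. The resulting polynomial is
$$P_t(z)=\langle J_t(\phi_t-\phi),z\rangle+4\alpha^2\langle J_t(X_t-X)J_t^\top,zz^\top-I\rangle=\langle\Xi_t(z),\xi_t-\xi\rangle .$$
Here $\Xi_t$ is $\mathcal F_t$-measurable, and $\|\Xi_t(z)\|\le\tilde O(1)(1+\|z\|)^2$.

Since $\|\xi\|=O(T)$, (3) shows that truncating the Gaussian costs $\tilde O(1/T)$ per slot. The expected regret is thus at most
$$\tilde O(1)+\mathbb E\sum_tf_t(M_t)P_t(Z_t).$$

Now write $f_t(M_t)=\tilde f_t(M_t)+(e_t-\bar r_t)+\bar r_t$. The forecast term contributes zero, because $\mathbb E[\xi\mid\mathcal F_t,Z_t]=\xi_t$. In the term with $\bar r_t$, condition on $\mathcal F_{t^+}$ to replace $\xi$ by $\xi_{t^+}$. Throughout, $\xi$ is defined by the phase containing $t$. Up to a factor $\tilde O(1)$, it remains to bound
$$\mathbb E\sum_t|e_t-\bar r_t|\,\|\xi_t-\xi\|+\mathbb E\sum_t|\bar r_t|\,\|\xi_{t^+}-\xi_t\|. \tag{6}$$

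Put $K=3(N+1)$. Within a phase, $\|\xi_t\|\le K$ and $\mathbb E[\|\xi\|\mid\mathcal F_{t_0}]\le K$. When (5) holds, a phase adds at most $\Lambda(K+\|\xi\|)$ to the first sum. When (5) fails, the whole sum is $O(T^2)$. By Lemma 2, the first expectation is $\tilde O(1+\Lambda)$.

For the second, let $\psi(y)=\sqrt{K^2+\|y\|^2}$ and
$$\mathcal B_t=\psi(\xi_{t^+})-\psi(\xi_t)-\langle\nabla\psi(\xi_t),\xi_{t^+}-\xi_t\rangle .$$
The function $\psi$ is convex, with Hessian at least $I/(12K)$ on the ball of radius $2K$. Hence $24\mathcal B_t\ge\min\{a^2/K,a\}$ for $a=\|\xi_{t^+}-\xi_t\|$. Treating $a\le K$ and $a>K$ separately gives
$$|\bar r_t|\,a\le K\bar r_t^2/\theta+24\theta\mathcal B_t .$$
The terms $K\bar r_t^2/\theta$ have expected sum $O(1+\Lambda)$.

Finally, $\mathbb E[\mathcal B_t\mid\mathcal F_t]$ is the expected increase of the submartingale $\psi(\xi_s)$ from $s=t$ to $s=t^+$. Within a phase, each one-step increase is counted at most $b$ times. So the phase contributes at most $b\,\mathbb E[\psi(\xi)\mid\mathcal F_{t_0}]\le2bK$ to $\mathbb E\sum_t\mathcal B_t$. Summing over phases completes the proof. ∎

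### D. Probing gives a model with a certified radius

Divide $I_j$ into $nG$ cells, each consisting of $2^j$ frames of $d_x+1$ slots. In each cell, independently choose a uniformly random frame as a *probe*. In its slots, play $U/\sqrt{d_u}$ times fresh uniform sign vectors. Split the probes into $G$ groups of $n$, called *experiments*.

Consider probe $i$ of an experiment. Let $t_i$ be its last slot and $\omega_i$ its stacked signs. Let $z_i$ be the observed $(x_{t_i},u_{t_i})$, and $y_i$ the observed $x_{t_i+1}$ minus $\tilde w_{t_i}$. The experiment returns
$$\hat\Theta\in\arg\min_{\Theta'\in\mathcal S}\Big\|\sum_i(y_i-\Theta'z_i)\omega_i^\top\Big\|,\qquad\beta=C\Big(\frac{\hat q\sqrt{\log T}}n+\rho\Big),$$
where $\hat q^2=\sum_i\|y_i-\hat\Theta z_i\|^2$.

During $I_{j+1}$ the run uses the experiment from $I_j$ with the smallest $\beta$. During $I_0$ it uses any model in $\mathcal S$, with radius $\operatorname{diam}\mathcal S$. All radii are capped at this diameter.

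**Lemma 4.** *There are $C,C_0=O(1)$ with the following property. Let $C_0\log T\le n\le T$. For every instance, with probability at least $1-T^{-3}$,*
$$\|\hat\Theta_t-\Theta\|\le\beta_t\ \text{ for all }t,\qquad\sum_t\beta_t=\tilde O\big(n+\sqrt{TE'/n}\big).$$

*Proof.* Fix the instance and the probe positions. Put $\zeta_i=w_{t_i}-\tilde w_{t_i}$ and $q^2=\sum_i\|\zeta_i\|^2$. Then $y_i=\Theta z_i+\zeta_i+O(\rho)$.

Given the history before probe $i$, the mean of $z_i\omega_i^\top$ is
$$\frac U{\sqrt{d_u}}\operatorname{diag}\big([A^{d_x-1}B|\cdots|B],\,I\big)+O(\rho).$$
With probability at least $1-T^{-5}$, two bounds hold:

- By Azuma's inequality and a large $C_0$, the smallest singular value of $\frac1n\sum_iz_i\omega_i^\top$ is at least $\sigma U/(2\sqrt{d_u})$.
- By Hoeffding's inequality, $\|\sum_i\zeta_i\omega_i^\top\|=O(q\sqrt{\log T})$, since the $\zeta_i$ are fixed.

Comparing the objective at $\hat\Theta$ and at $\Theta$ then gives
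$$\|\hat\Theta-\Theta\|=O\big(q\sqrt{\log T}/n+\rho\big).$$
For large $C_0$ it follows that
$$|\hat q-q|=O\big(\sqrt n\,(\|\hat\Theta-\Theta\|+\rho)\big)\le q/2+O(\sqrt n\rho).$$
For a suitable $C$ we obtain
$$\|\hat\Theta-\Theta\|\le\beta=O\big(q\sqrt{\log T}/n+\rho\big). \tag{7}$$

Over the random positions, each experiment in $I_j$ has $\mathbb Eq^2\le2^{-j}E'$. These values of $q$ are independent. So, except with probability $2^{-G}$, some experiment has $q^2\le2^{1-j}E'$.

The radii in $I_{j+1}$ then sum to $\tilde O(1+\sqrt{2^jE'})$, and $2^j\le T/n$. The radii in $I_0$ sum to $\tilde O(n)$. A union bound finishes the proof. ∎

**Lemma 5.** *Let $\max\{C_0\log T,\sqrt{T/W}\}\le n\le T$, and let the run stop only at the end of a batch. There are $C_1=\tilde O(1)$ and an event of probability at least $1-T^{-2}$ such that:*

1. *On this event, $n^3\ge TE$ implies $\Gamma\le C_1n$.*
2. *If $\Gamma=\tilde O(n)$ throughout this event, the run has expected regret $\tilde O(n)$ against $M^\star$.*

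*Proof.* Take the intersection of the events in Lemmas 2 and 4.

The mean $\mu_t$ changes in at most $\tilde O(n+T/W)$ slots. The term $S_tZ_t$ changes only with a new batch or phase. By Cauchy–Schwarz,
$$\sum_t\|M_{t+1}-M_t\|=\tilde O\big(n+\sqrt{n+T/W}\big)=\tilde O(n).$$

By (1),
$$x_t-x_t(M_t)=\sum_{s<t}A^{t-1-s}B\big(u_s-u_s(M_t)\big).$$
In a non-probing slot of the run, $\|u_s-u_s(M_t)\|=O(\beta_s+\rho+\|M_s-M_t\|)$. In the $\tilde O(n)$ probing slots, and before the run, this difference is $O(1)$. Summing the geometric weights gives
$$\sum_t|c_t(x_t,u_t)-f_t(M_t)|\le\tilde O(n)+O\Big(\sum_t\beta_t\Big). \tag{8}$$

The simulated trajectory that defines $\tilde f_t(M)$ lies in $\mathcal Z$. It therefore obeys the true dynamics, driven by $\tilde w$ and an additional input of norm $O(\beta_t)$. Unrolling again, for $M\in\mathcal M$,
$$|f_t(M)-\tilde f_t(M)|=O(\beta_t+\bar\Delta_t),\qquad\bar\Delta_t=\sum_{i=0}^{t-1}(1-\delta)^{\max\{i-p-1,0\}}\Delta'_{t-i}. \tag{9}$$
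Young's inequality gives $\sum_t\bar\Delta_t^2=O(E')$.

Suppose $n^3\ge TE$. Then $\sum_t\beta_t=\tilde O(n)$. By (8) and (9), we can write $r_t=r_t'+r_t''$ with $\sum|r'_t|=\tilde O(n)$ and $\sum r_t''^2=O(E')$. Moreover,
$$\min\{|r_t|,r_t^2/\theta\}\le2|r_t'|+4r_t''^2/\theta,\qquad E'/\theta\le2TE'/n^2=O(n).$$
This proves claim 1.

For claim 2, take $\bar r_t=r_t\mathbf 1\{|r_t|\le\theta\}$. By (8), the left side of (5) is at most $O(\Gamma)+\tilde O(n)$. Apply Lemma 3 with $\theta b=n$, and then (8) once more. The complementary event contributes $O(1)$. ∎

### E. Exact forecasts can be checked while they are followed

The *trusting stage* begins with one experiment of $\lceil C_0\log T\rceil$ consecutive probes. It raises an alarm if $\beta>C_2\rho$. Otherwise it follows line 4 of Algorithm 1, with no further probes and with
$$M_t=\mu_t+Z_t/T.$$
Now $Z_t$ is uniform on $[-1/N,1/N]^N$ and is drawn afresh in every slot. Since $\mu_t\in(1-1/T)\mathcal M$, we have $M_t\in\mathcal M$.

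Put $h=\lceil2\delta^{-1}\log T\rceil$ and $\mathbf M_t=(M_{t-h},\dots,M_t)$. Let $\Phi_t(\mathbf M_t)$ be the cost in slot $t$ when these DACs are used in slots $t-h,\dots,t$ and all earlier actions are zero. This function is convex. Let $\tilde\Phi_t$ be its counterpart for the model and the forecasts.

After $h$ initial slots, the stage raises an alarm whenever the observed cost differs from $\tilde\Phi_t(\mathbf M_t)$ by more than $C_3\rho$. It ends at its first alarm, in slot $\tau$ (with $\tau=\infty$ if there is none). In this stage, $\mathcal F_t$ is generated by the experiment, the forecasts read so far, and the events $\{\tau=s\}$ for $s<t-h$.

**Lemma 6.** *For suitable $C_2,C_3=O(1)$, the stage has expected regret $\tilde O(\sqrt{T/W})$ against $M^\star$ under every prior. On an instance with $E=0$, it raises an alarm with probability at most $T^{-5}$.*

*Proof.* Suppose (7) holds. If $\beta\le C_2\rho$, the observed cost is $\Phi_t(\mathbf M_t)+O(\rho)$. If $E=0$, then $\beta=O(\rho)$ and $|\Phi_t-\tilde\Phi_t|=O(\rho)$, as in (9). Choose $C_2$ and then $C_3$ to dominate these errors. Exact forecasts then cause no alarm, while
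$$|\Phi_t(\mathbf M_t)-\tilde\Phi_t(\mathbf M_t)|>2C_3\rho \tag{10}$$
forces one.

For the analysis, continue the sequence $M_t$ for $h$ slots after the alarm. Up to $\tilde O(1)$, the expected regret is
$$\mathbb E\sum_t\mathbf 1\{\tau\ge t-h\}\big(\Phi_t(\mathbf M_t)-\Phi_t(\mathbf Y)\big),\qquad\mathbf Y=(Y,\dots,Y).$$
The sum starts at the first tested slot, and is empty if the experiment raised the alarm.

The draws $Z_{t-h},\dots,Z_t$ are independent of $\mathcal F_t$, the instance and $V$. Let $g_t$ and $\tilde g_t$ be the averages of $\nabla\Phi_t(\mathbf M_t)$ and $\nabla\tilde\Phi_t(\mathbf M_t)$ over these draws. Both functions are Lipschitz, so the gradients exist almost everywhere. By convexity, the averaged summand is at most
$$\langle g_t,(\mu_{t-h},\dots,\mu_t)-\mathbf Y\rangle+\tilde O(1/T).$$

Split $\Phi_t-\tilde\Phi_t$ into its value clipped to $[-2C_3\rho,2C_3\rho]$ and a remainder. Integrating along each edge direction of the cube shows that the clipped part has average gradient $\tilde O(\rho T)$. The gradient of the remainder vanishes almost everywhere outside (10). Hence
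$$\|g_t-\tilde g_t\|=\tilde O(1/T+\pi_t),$$
where $\pi_t$ is the conditional probability of (10).

If (7), (10) and $\tau\ge t-h$ all hold, then $\tau\in[t-h,t]$. So $\mathbb E\sum_t\mathbf 1\{\tau\ge t-h\}\pi_t\le h+2$, and replacing $g_t$ by $\tilde g_t$ costs $\tilde O(1)$.

Both $\tilde g_t$ and the indicator are $\mathcal F_t$-measurable, so we may next replace $Y$ by $\mu_t$. What remains is at most $\tilde O(1)\,\mathbb E\sum_t\|\mu_{t+1}-\mu_t\|$.

The slots in which forecasts are read contribute $O(\sqrt{T/W})$ to this sum, by orthogonality of martingale increments. In any other slot, the filtration gains one event $\{\tau=s\}$, and the expected increment is at most $2\operatorname{diam}(\mathcal M)\Pr(\tau=s)$. These terms sum to $O(1)$. ∎

### F. Removing the prior

We use the following form of minimax duality. Suppose a real payoff is assigned to each pair of an instance and a deterministic controller from a finite set. Suppose that against every finitely supported prior, some mixture of controllers has expected payoff at most zero.

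By von Neumann's theorem, every finite set of instances admits one mixture with payoff at most zero on each of them. The mixtures form a compact simplex, and each instance imposes a closed constraint. Hence one mixture works for all instances.

*Proof of Theorem 1.* Take as payoff the regret minus the claimed bound for the instance. It suffices to prove each bound in expectation under a finitely supported prior. If an initial budget below exceeds $T$, the trivial bound $O(T)$ suffices.

(a) Use one run with
$$n=\big\lceil\max\{C_0\log T,\sqrt{T/W},(T\bar E)^{1/3}\}\big\rceil,$$
and apply both parts of Lemma 5.

(b) Begin with the trusting stage. After an alarm, start a run with $n_1=\lceil\max\{C_0\log T,\sqrt T\}\rceil$. When a batch ends with $\Gamma>C_1n$ and $n<T$, start a new run with budget $\min\{2n,T\}$.

A batch adds $O(b)=O(n)$ to the meter, because $n\ge\sqrt T$. So $\Gamma=\tilde O(n)$ in every run. By Lemma 5, each run that starts has conditional expected regret $\tilde O(n)$.

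Outside an event of probability $\tilde O(T^{-2})$, two further things hold. No run starts if $E=0$, and no run with $n^3\ge TE$ is stopped. The budgets then sum to zero if $E=0$, and to $O(n_1+(TE)^{1/3})$ otherwise. They always sum to $O(T)$. Adding the bound of Lemma 6 completes the proof. ∎

*Proof of Theorem 2.* By John's theorem, an affine change of variables puts $\mathcal K$ between the balls of radii $1$ and $N$. The losses become $l$-Lipschitz. Extend them to convex $l$-Lipschitz functions on $\mathbb R^N$.

Play the nearest point of a finite $\rho$-net of $\mathcal K$, and round the feedback and the forecasts on this net. Take $b=1$, and let $\mathcal F_t$ contain the history and the current forecasts.

Let $\tilde f_t(M)$ be the exponentially weighted average of the $m$ forecasts at the net point nearest $M$. Use past squared errors with learning rate $1/2$. For outcomes and forecasts in $[0,1]$, this average has total squared error at most $2\log m$ above that of the best forecaster, on every sequence [23, Sec. 3.3].

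Use runs with $\theta=1,2,4,\dots$, and stop a run once its residuals satisfy $\sum r_t^2>\theta^2$. Lemma 3 applies with $\bar r_t=r_t$ and $\Lambda=O(\theta)$, so a run costs $\tilde O(\theta)$. The values of $\theta$ used sum to $O(1+\sqrt{\sum_tr_t^2})$.

Finally, remove the prior as above. The payoff is the regret minus the claimed multiple of the square root, evaluated on the played sequence. ∎

## V. Hard Examples

**Theorem 3.** *Take $d_x=d_u=2$, $p=\kappa=\kappa_M=1$, $\kappa_B=w=U=l=2$ and $\delta=\sigma=1/2$. There are absolute constants $c,C>0$ with the following property. For all $0\le\bar E\le T$ and $1\le W\le T$, every controller has, on some instance with $E\le\bar E$,*
$$\mathbb E\mathcal R_T\ge c\Big(\frac{(T\bar E)^{1/3}}{\log T}+\sqrt{T/W}\Big)-C .$$
*The first term persists if the costs are known in advance. It also persists if the system and disturbances are known in advance. The second term persists with a known system and exact forecasts.*

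*Proof.* In all three scenarios, $A=0$ and the first coordinate of $w_t$ is $1$. Write $a_t=u_t^{(1)}\in[-2,2]$, with $a_0=0$, and put
$$c^\circ(x,u)=|u^{(1)}-x^{(1)}+1|.$$
The first row of $B$ is $(1,0)$. So $c^\circ(x_t,u_t)=|a_t-a_{t-1}|$ for $t\ge2$. The benchmark set contains the two policies that play $(\pm1,0)$ from slot 2 onward.

The first two scenarios use the walk of [22]. Put
$$k=\lfloor\log_2T\rfloor+1,\quad\varepsilon=\tfrac13\sqrt{\bar E/T},\quad\nu=\frac{\varepsilon}{4k},\quad\gamma=\Big(\frac{\nu^2}{8kT}\Big)^{1/3}.$$
We may assume $\varepsilon T\ge1$, since otherwise $C$ absorbs the first term. Then $\gamma\le\varepsilon$.

Let $t^\flat$ be $t$ minus the largest power of two dividing $t$. Set $\zeta_0=0$ and $\zeta_t=\zeta_{t^\flat}+\eta_t$, with independent $\eta_t\sim\mathcal N(0,\nu^2)$. Each $\zeta_t$ is a sum of at most $k$ increments. Each slot lies in at most $k$ of the intervals $(t^\flat,t]$. Let $\chi$ be an independent uniform sign.

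*Scenario (a): unknown system.* Take
$$B=\begin{pmatrix}1&0\\ \chi\gamma&1\end{pmatrix},\quad w_t=(1,\zeta_t),\quad\tilde w_t=(1,0),\quad c_t=\tilde c_t=c^\circ+x^{(2)}-u^{(2)}.$$

*Scenario (b): bandit feedback.* Take $B=I$, $w_t=\tilde w_t=(1,0)$, $\tilde c_t=c^\circ$, and
$$c_t=c^\circ+\chi\gamma u^{(1)}+\zeta_t.$$

In both scenarios, clip $\zeta_t$ to $[-\varepsilon,\varepsilon]$. The instance is then admissible and has $E\le\bar E$. Clipping has an effect with probability at most $2Te^{-8k}$, so we may analyze the unclipped walk at a cost of $O(1)$.

In either scenario, the only informative observation in slot $t$ is $o_t=\chi\gamma a_t+\zeta_t$. The terms $u_t^{(2)}$ in (a) telescope. So in both,
$$\mathcal R_T\ge\sum_t|a_t-a_{t-1}|+\gamma\sum_t(1+\chi a_t)-O(1). \tag{11}$$

Let $m_\pm$ be the expectation of the first sum given $\chi=\pm1$, and let $\bar m$ be their average. Put $o_0=0$. Given the past and the controller's randomness, $o_t-o_{t^\flat}$ is Gaussian with mean $\chi\gamma(a_t-a_{t^\flat})$ and variance $\nu^2$. The chain rule gives
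$$\mathrm{KL}(\mathbb P_\pm\|\mathbb P_\mp)=\frac{2\gamma^2}{\nu^2}\,\mathbb E_\pm\sum_t(a_t-a_{t^\flat})^2\le\frac{8\gamma^2km_\pm}{\nu^2}.$$
By Pinsker's inequality, the two laws are within total variation $2\gamma\sqrt{k\bar m}/\nu$. Substituting in (11) and minimizing over $\bar m$,
$$\mathbb E\mathcal R_T+O(1)\ge\bar m+\gamma T-\frac{4\gamma^2T\sqrt{k\bar m}}\nu\ge\gamma T-\frac{4\gamma^4T^2k}{\nu^2}=\frac{\gamma T}2 .$$
This is $\Omega((T\bar E)^{1/3}/\log T)$.

*Scenario (c): limited lookahead.* Take $B=I$, $w_t=(1,0)$ and exact forecasts. Form $\lfloor T/W\rfloor$ blocks of $W$ slots. In block $i$, use
$$c_t=c^\circ+\chi_iu^{(1)}/(2W),$$
with independent uniform signs $\chi_i$. Use $c^\circ$ in any remaining slots.

Let $m_i$ be the movement of $a_t$ in block $i$, with $m_0=0$. Let $a^{(i)}$ be its value at the end of block $i-2$, or zero for $i\le2$. This value is independent of $\chi_i$. The linear cost in block $i$ is at least
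$$\tfrac12\chi_ia^{(i)}-\tfrac12(m_{i-1}+m_i).$$
The movement cost pays for the subtracted terms, so the controller's expected cost is at least $-O(1)$.

The better of the two constant policies has cost at most $O(1)-\frac12|\sum_i\chi_i|$. Khintchine's inequality gives expected regret $\Omega(\sqrt{T/W})-O(1)$. Taking the larger of the two lower bounds proves the theorem. ∎

Scenario (c) does not contradict the $O(1)$ bound of [2] for linear costs. It shows that this bound cannot extend to all convex costs with a short lookahead, even when the cost functions are forecast exactly.

## VI. Conclusion

Untrusted forecasts remain useful to a controller that has no model and sees only its own costs. The optimal regret is $(TE)^{1/3}+\sqrt{T/W}$, up to logarithms and polynomial parameter factors. The first term pays for exploration, and the second for limited lookahead. Two questions remain open. One is whether these rates can be attained in polynomial time. The other is whether a bound on $E$ is needed when the lookahead is long and $0<E<\sqrt T$.
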